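# Transferring the Influence of Graph Elements from Linear to ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence functions predict how a trained model changes when edges or nodes are removed from its graph. Their guarantees cover convex models such as Simple Graph Convolution (SGC), yet they are used to attack nonlinear graph convolutional networks (GCNs), on the unproved premise that the effect carries over. We address both gaps for a finite-width ReLU GCN with one hidden layer, with both layers trained to equilibrium by noisy gradient descent. First, we give an influence function that is computed from one trained network and is accurate on every graph. Its error constant is independent of the feature dimension, the width and the size of the graph. Second, we prove that the SGC influence function is also an influence function for the GCN, for all removals at once, up to a computable asymmetry of the data. Without such a condition it can have the wrong sign, even when the two models make the same predictions. Finally, on the sparse two-class contextual stochastic block model the asymmetry vanishes. There, for growing sublinear budgets, a greedy attack that trains one SGC is asymptotically as damaging to the GCN as the best computationally unbounded white-box attack.

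## 1 Introduction

Graph convolutional networks (Kipf and Welling, 2017) learn from the edges of a graph as well as from its labels. To explain, repair or attack such a model, one needs to know what retraining would produce if some edges or nodes were absent. Chen et al. (2022) derived influence functions for this purpose. They worked with the convex model SGC (Wu et al., 2019) and left nonlinear networks open, citing singular Hessians and unreliable second derivatives. They nevertheless found that edges selected on SGC make an effective attack on a ReLU GCN. They took the transfer between the two models as an assumption. This leaves the following question.

> *Can the effect of a removal on a retrained nonlinear GCN be provably predicted by a convex model, and when is the linear surrogate that model?*

There are three obstacles. The training loss is neither convex nor smooth, and the hidden features move during retraining. One removal can change the representations of all nodes. Finally, the effect of one edge has order $1/N$ for $N$ training nodes. Approximating the trained network by its infinite-width limit, or by a linear model, incurs errors much larger than that, so the approximation must be carried out on the difference itself.

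We make three contributions.

- We derive an influence function for a finite-width ReLU GCN that learns its features. It is the SGC formula applied to the centered hidden neurons, with the training temperature as the ridge parameter. For $b$ removals and width $M$, its error is $O\big(\frac bN(\frac bN+M^{-1/2})\big)$ when the training and validation nodes have bounded degree. A slightly weaker bound needs only their mean square degree (Theorem 4.1).
- We prove that the influence function of SGC on the raw features predicts the change in the GCN's validation loss, with one more error term that is computed from SGC alone (Theorem 4.2). An example shows that this term is needed, and that the usual Hessian formula for the GCN misses the leading order (Proposition 4.4).
- On the sparse contextual stochastic block model, we show that **(1)** influence-guided attacks transfer to the GCN even when they remove a constant fraction of the edges, and **(2)** for growing sublinear budgets, the greedy grey-box attack is asymptotically optimal among all edge-removal attacks (Theorems 5.1 and 5.2).

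## 2 Preliminaries

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\nu f$ for the mean of a function $f$ under a measure $\nu$.

**Graphs and Removals.** Let $G=(V,E)$ be an undirected graph. Its feature matrix $X$ has rows $x_v\in\mathbb R^D$ with $|x_v|\le1$. Let $d_v$ be the degree of $v$, counting a self-loop. Set $S_{uv}=(d_ud_v)^{-1/2}$ when $u,v$ are equal or adjacent, and $S_{uv}=0$ otherwise.

There are $N$ training nodes and at least $N$ validation nodes. Averages over them are written $\operatorname{avg}$ and $\operatorname{avg}_{\rm val}$. Let $\bar d$ bound the root mean square degree in both sets, and let $\Delta$ be the largest training degree. Each of these nodes has a convex loss $\ell_v:\mathbb R^K\to[0,\infty)$ whose first three derivatives are bounded by an absolute constant. Logistic loss and cross-entropy qualify.

A *removal* $F$ is a set of edges and nodes. Removing a node deletes its edges and sets its feature to zero, which makes its loss term constant. Primes denote quantities computed on $G-F$. Let $b$ be the number of deleted edges, including those lost with a node, plus the number of removed nodes. We assume $b\le N$ and put
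$$\varepsilon=b/N,\qquad \beta=\min\{\varepsilon\sqrt\Delta,\sqrt\varepsilon\}\ \ge\varepsilon .$$

**Graph Convolutional Networks.** A neuron is a pair $\omega=(a,w)\in\mathbb R^K\times\mathbb R^D$. Its output at node $v$ is
$$\varphi_v(\omega)=a\sum_u (S^{k_2})_{vu}\,\sigma(w^\top q_u),\qquad q_u=(S^{k_1}X)_u,\qquad \sigma(t)=2\max(t,0)=t+|t| .$$
A network of width $M$ has empirical measure $\hat\rho=\frac1M\sum_j\delta_{\omega_j}$ and output $\hat\rho\varphi_v$. The case $k_1=k_2=1$ is the two-layer architecture of Kipf and Welling. We put $k=k_1+k_2$. The training and validation losses are
$$L(\nu)=\operatorname{avg}\ell_v(\nu\varphi_v),\qquad R(\nu)=\operatorname{avg}_{\rm val}\ell_v(\nu\varphi_v).$$

Fix a weight decay $\lambda>0$ and a temperature $\tau>0$. Fix also a law $\pi$ on the unit ball of $\mathbb R^K$ that is invariant under $a\mapsto-a$ and whose support spans $\mathbb R^K$. Put $\gamma=\pi\otimes\mathcal N(0,\frac\tau\lambda I)$. A *trained network* is a sample from
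$$\Pi(d\omega_1,\dots,d\omega_M)\ \propto\ \exp\Big(-\frac M\tau L(\hat\rho)\Big)\prod_j\gamma(d\omega_j).$$
When $\pi$ is a truncated Gaussian, this is the stationary law of continuous-time noisy gradient descent on both layers with weight decay, with the output weights confined to the ball. Since training is random, the *actual influence* is a change of expectation:
$$\mathcal I^*(F)=\mathbb E_{\Pi'}R'(\hat\rho)-\mathbb E_\Pi R(\hat\rho).$$
We allow two protocols. In the transductive one, $R'$ is computed on $G-F$. In the other, the validation graph is held fixed and $R'=R$.

**Simple Graph Convolution.** Replacing $\sigma$ by the identity gives outputs $\theta^\top z_v$, where $z_v=(S^kX)_v$ and $\theta=\hat\rho(wa^\top)$. Let $L_{\rm lin}(\theta)$ and $R_{\rm lin}(\theta)$ be the corresponding losses. The regularizer $\Omega$ that the training rule induces on $\theta$ is the Legendre transform of
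$$\Lambda(g)=\tau\log\gamma\big(e^{w^\top ga/\tau}\big)=\tau\log\int e^{|ga|^2/(2\lambda\tau)}\,d\pi(a).$$
Both functions are smooth with positive definite Hessians. The surrogate is $\hat\theta=\arg\min(L_{\rm lin}+\Omega)$. For $K=1$ and $\pi$ uniform on $\{\pm1\}$ we get $\Omega(\theta)=\frac\lambda2|\theta|^2$, the regularizer used by Chen et al. (2022).

**Additional Notations.** Functions of a neuron are continuous and carry the sub-Gaussian norm $\|f\|=\sup_{p\ge1}p^{-1/2}\|f\|_{L^p(\gamma)}$. In Sections 3 and 4 and their proofs, $C$ and the constants in $O(\cdot)$ are bounded by polynomials in $k,K,\bar d,\lambda^{\pm1},\tau^{\pm1}$. They depend on nothing else.

## 3 Modeling the Influence of Graph Elements in a ReLU Network

We consider two estimates. One uses a trained GCN (Section 3.1), and the other uses only the surrogate (Section 3.2).

### 3.1 Influence from the Hidden Layer

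Take one trained network. Let $Z_v$ be the $M\times K$ matrix with rows $M^{-1/2}(\varphi_v(\omega_j)-\hat\rho\varphi_v)$. The outputs $\hat\rho\varphi_v+Z_v^\top t$, with parameter $t\in\mathbb R^M$, form a linear graph convolution on the centered hidden neurons. Call its losses $\tilde L(t)$ and $\tilde R(t)$. A forward pass on $G-F$ with the same neurons gives $\tilde L'(t)$. Our estimate is
$$\hat{\mathcal I}(F)=(R'-R)(\hat\rho)-\nabla\tilde R^\top\big(\nabla^2\tilde L+\tau I\big)^{-1}\big(\nabla\tilde L'-\nabla\tilde L\big),\tag{1}$$
with derivatives at $t=0$. The matrix has size $M\times M$, is positive definite, and is the same for all $F$. The ReLU is never differentiated.

To analyze (1), we extend it to other probability measures $\nu$ on neurons. Put $\langle f,g\rangle_\nu=\operatorname{Cov}_\nu(f,g)/\tau$ and $|f|_\nu^2=\langle f,f\rangle_\nu$. Define
$$\Gamma(\nu)=-\operatorname{avg}\nabla\ell_v(\nu\varphi_v)^\top\varphi_v,\qquad J_\nu f=\operatorname{avg}\varphi_v^\top\nabla^2\ell_v(\nu\varphi_v)\langle\varphi_v,f\rangle_\nu .$$
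Both are scalar functions of a neuron. Define $\Gamma_{\rm val}$ in the same way from the validation nodes, and put $\delta(\nu)=\Gamma'(\nu)-\Gamma(\nu)$. Let
$$\mathcal I_\nu(F)=(R'-R)(\nu)-\big\langle(I+J_\nu)^{-1}\Gamma_{\rm val}(\nu),\ \delta(\nu)\big\rangle_\nu .\tag{2}$$

**Proposition 3.1.** *The operator $I+J_\nu$ is invertible, and its inverse does not increase $|\cdot|_\nu$. Moreover $\hat{\mathcal I}(F)=\mathcal I_{\hat\rho}(F)$.*

*Proof.* Convexity gives $\langle J_\nu f,f\rangle_\nu\ge0$, so $|f|_\nu\le|(I+J_\nu)f|_\nu$. If $(I+J_\nu)f=0$, then $|f|_\nu=0$, hence $J_\nu f=0$ and $f=0$. Since $J_\nu$ has finite rank, $I+J_\nu$ is invertible.

For $\nu=\hat\rho$, let $Pf=M^{-1/2}(f(\omega_j)-\hat\rho f)_j$. Then $\langle f,g\rangle_\nu=(Pf)^\top Pg/\tau$ and $PJ_\nu=\tau^{-1}\nabla^2\tilde L\,P$. Also $P$ sends $\Gamma,\Gamma',\Gamma_{\rm val}$ to $-\nabla\tilde L,-\nabla\tilde L',-\nabla\tilde R$. Substituting in (2) gives (1). ∎

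### 3.2 Influence from the Linear Surrogate

With all derivatives at $\hat\theta$, let $H=\nabla^2L_{\rm lin}+\nabla^2\Omega$ and $s=H^{-1}\nabla R_{\rm lin}$. Put
$$\mathcal I_{\rm SGC}(F)=(R'_{\rm lin}-R_{\rm lin})(\hat\theta)-\big\langle s,\ \nabla L'_{\rm lin}-\nabla L_{\rm lin}\big\rangle .\tag{3}$$
The second term is the estimate of Chen et al. (2022). The first is the direct effect on the validation nodes, which is zero when the validation graph is fixed.

Split each neuron as $\varphi_v=o_v+\chi_v$, where
$$o_v=a\,w^\top z_v,\qquad \chi_v=a\sum_u(S^{k_2})_{vu}|w^\top q_u| .$$
With the derivatives of $\ell_v$ taken at $\hat\theta^\top z_v$, define
$$W_1=\operatorname{avg}\chi_v^\top\nabla\ell_v,\qquad W_2=\operatorname{avg}\chi_v^\top\nabla^2\ell_v\,s^\top z_v,\qquad W_3=\operatorname{avg}_{\rm val}\chi_v^\top\nabla\ell_v .$$
The *asymmetry* is $\alpha_p=\sum_{i=1}^3\|W_i\|_{L^p(\gamma)}$. It measures how the residuals of SGC, and their derivative in the direction $s$, correlate with the nonlinear part of a random neuron. It does not depend on $F$, and computing it requires no trained GCN.

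## 4 Theoretical Error Bounds

We first bound the error of the hidden-layer estimate (Theorem 4.1) and then that of the surrogate (Theorem 4.2). Full proofs are in Appendix A.

**Theorem 4.1.** *For every graph, all features and labels, every width $M$ and every removal $F$,*
$$\mathbb E_\Pi\big|\hat{\mathcal I}(F)-\mathcal I^*(F)\big|\le C\beta\,\big(\varepsilon+M^{-1/2}\big).$$

*Proof sketch.* We interpolate between $L$ and $L'$. The derivative of the expected validation loss is $-M/\tau$ times a covariance under the training distribution. Resampling one neuron evaluates that covariance and produces the operator $(I+J)^{-1}$. A degree-weighted bound on the change of the features keeps a factor $\beta$ in every remainder. ∎

**Theorem 4.2.** *There is an exponent $2\le p\le C$, depending only on the parameters in $C$, such that for every graph, all features and labels, every $M$ and every $F$,*
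$$\big|\mathcal I_{\rm SGC}(F)-\mathcal I^*(F)\big|\le C\beta\,\big(\varepsilon+M^{-1/2}+\alpha_p\big).$$
*Moreover $|\mathbb E_\Pi R(\hat\rho)-R_{\rm lin}(\hat\theta)|\le C(\|W_1\|_{L^p(\gamma)}+M^{-1/2})$.*

*Proof sketch.* The surrogate defines a law on neurons that is invariant under $\omega\mapsto-\omega$. It solves the equilibrium equation of the GCN up to $W_1$. Under this law $o_v$ and $\chi_v$ are uncorrelated, and (2) reduces to (3) up to $W_2$ and $W_3$. ∎

**Remark 4.3.** **(1)** Influence has scale $\varepsilon$, so both bounds are informative for a single edge. The bound of Chen et al. (2022) for SGC, in contrast, has a term linear in the change of gradient. **(2)** The required width does not grow with $N$ or $D$. **(3)** Additivity over removals is not assumed. Theorem 4.2 is deterministic, so $F$ may be chosen adversarially and need not respect any symmetry. **(4)** The proof of Theorem 4.1 also applies to $R(\nu)=R'(\nu)=\nu f$ with $\|f\|\le1$ and $\Gamma_{\rm val}=-f$. It therefore predicts changes in statistics of the parameters as well.

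One might expect Theorem 4.2 to hold whenever the two trained models agree. The next example shows otherwise.

**Proposition 4.4.** *Let $K=D=k_1=k_2=1$, with logistic loss, $\pi$ uniform on $\{\pm1\}$, and fixed $\lambda\ge1$ and $\tau>0$. There are constants $c_1,c_2>0$ and, for each even $N$, a graph with an edge $e$ such that:*

1. *$W_1=0$, and the outputs of the trained GCN converge to those of SGC as $M\to\infty$;*
2. *$N\mathcal I^*(e)\to c_1$ as $M,N\to\infty$, whereas $N\mathcal I_{\rm SGC}(e)=-c_2$;*
3. *the classical influence formula in the GCN's weights is almost surely zero. This holds with the Hessian or the Gauss–Newton matrix, and with damping or a pseudo-inverse.*

In this example (1) is correct to leading order, by Theorem 4.1. Stronger evidence for one class draws neurons across the kink of the ReLU, away from the other class. Derivatives in the weights cannot detect this movement, but the covariance across neurons does.

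## 5 Applications to Adversarial Attacks

### 5.1 Setup

We use the sparse contextual stochastic block model (Deshpande et al., 2018), with bounded features of arbitrary law. There are $n$ nodes with independent uniform labels $y_v\in\{\pm1\}$. The features are $x_v=y_v\xi_v$, where the $\xi_v$ are independent samples from a law $\mu$ on the unit ball. Edges appear independently, with probability $c_+/n$ within classes and $c_-/n$ across classes.

The training and validation sets are fixed, disjoint, and of size $N=\lfloor c_0n\rfloor$, where $0<c_0<\frac12$. We take $K=k_1=k_2=1$ and $\ell_v(h)=\log(1+e^{-y_vh})$. The quantities $c_\pm>0,c_0,\lambda,\tau,\pi$ are fixed, and constants may depend on them.

### 5.2 Transfer from SGC to GCN

**Theorem 5.1.** *The following hold in either protocol, uniformly over $D$ and $\mu$.*

*(a) For each fixed $p\ge2$, $\alpha_p=O_P(n^{-1/2})$. If $M/\log n\to\infty$ and $b_n=o(n)$, then*
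$$\max_{F:\ 1\le b\le b_n}\ \frac Nb\,\big|\mathcal I_{\rm SGC}(F)-\mathcal I^*(F)\big|\to0\quad\text{in probability}.$$

*(b) Draw a threshold $t$ independently from a fixed bounded density, and remove every edge $e$ with $N\mathcal I_{\rm SGC}(e)>t$. Retrain and evaluate both models on the resulting graph. The expected validation loss of the GCN differs from that of SGC by $O_P\big(\sqrt{\log n/n}+M^{-1/2}\big)$.*

Part (b) concerns the ranking attack of Chen et al. (2022), and allows a constant fraction of the edges to be removed. The random threshold serves only to avoid near-ties.

### 5.3 Optimality of the Grey-Box Attack

The *greedy attack* trains SGC once. Starting from $F=\emptyset$, it adds $b$ edges one at a time, always choosing the edge that makes $\mathcal I_{\rm SGC}(F)$ largest. It never retrains and never evaluates a GCN.

**Theorem 5.2.** *Use the transductive protocol. Fix $D$ and a law $\mu$ that has nonzero mean and is not supported on an affine hyperplane. If $M/\log n\to\infty$, $b\to\infty$ and $b=o(n)$, then*
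$$\frac{\mathcal I^*(F_{\rm greedy})}{\max_{F\subseteq E,\ |F|\le b}\mathcal I^*(F)}\to1\quad\text{in probability}.$$

The denominator is the value of the bilevel poisoning problem for the nonlinear victim. An attacker who could retrain the GCN on every candidate edge set would gain only a factor $1+o(1)$.

## 6 Related Works

**Influence Functions.** Influence functions come from robust statistics (Hampel, 1974). Koh and Liang (2017) applied them to neural networks, including to a last layer on frozen features. Theorem 4.1 shows that a suitably centered and damped last-layer formula accounts for retraining both layers. Zhang and Zhang (2022) analyze ReLU networks on independent samples in the kernel regime, where features do not move.

The covariance identity that starts our proof is classical. It underlies Bayesian influence functions (Giordano et al., 2018; Kreer et al., 2025), which estimate the covariance from many sampled networks. We evaluate it from one network and bound the error for finite removals. Treating influence as a change in the training distribution is advocated by Mlodozeniec et al. (2025).

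**Influence on Graphs.** Error bounds for linear graph models appear in Chen et al. (2022), Chien et al. (2022) and Yi and Wei (2025). Wu et al. (2023) and Heo et al. (2025) give estimators for nonlinear networks and validate them empirically. The latter target the proximal response of Bae et al. (2022) rather than retraining. We know of no earlier bound of smaller order than the influence for a retrained nonlinear GCN.

**Mean-Field and Effectively Linear Networks.** Our training model is that of Mei et al. (2018), Chizat (2022) and Nitanda et al. (2022). The Bregman decomposition in Lemma A.3 is used by Nitanda (2024). The limiting covariance in that lemma is familiar from mean-field Gibbs measures (Ben Arous and Brunaud, 1990), and our derivation is a cavity argument. What we need is an error proportional to the size of the perturbation and uniform in $N$ and $D$.

Lyu et al. (2021), Hajjar and Chizat (2023) and Zhang et al. (2025) show that bias-free two-layer ReLU networks behave linearly on exactly symmetric data. We use their splitting of the ReLU into linear and even parts. A removal breaks the symmetry at the same order as its influence, and Proposition 4.4 shows that agreement of predictions does not imply agreement of influence.

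**Adversarial Attacks on Graphs.** Attacking a GCN through its linearization goes back to Zügner et al. (2018) and Zügner and Günnemann (2019), whose evidence for transfer is experimental. Mafi et al. (2026) use the linearized model as an upper bound for feature attacks. Theorems 5.1 and 5.2 give two-sided guarantees for edge poisoning with retraining.

## 7 Conclusions

We have shown that the influence of edges and nodes on a trained ReLU GCN is predicted by a convex model on its own hidden layer. When the asymmetry is small, SGC on the raw features suffices. On the contextual stochastic block model this makes a grey-box attack asymptotically optimal.

The results concern one hidden layer, bounded output weights, and training to equilibrium at positive temperature. The transfer also uses the absence of biases, and we have proved that the asymmetry is small only for two symmetric classes. Deeper nonlinear networks and noiseless training remain open.

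## A Proofs

### A.1 The Effect of a Removal on the Features

**Lemma A.1.** *Let $r_v=\|\varphi'_v-\varphi_v\|$. Then*
$$\|\varphi_v\|,\ \|\varphi'_v\|\le C\sqrt{d_v},\qquad\sum_{v\in V}\sqrt{d_v}\,r_v\le Cb,\qquad\operatorname{avg}d_vr_v\le C\beta .$$
*The first two constants do not depend on $\bar d$. The same bounds hold for $z_v,z'_v$ in the Euclidean norm.*

*Proof.* For a family $f=(f_v)$ in a normed space, put $\mathsf m(f)=\sum_v\sqrt{d_v}\|f_v\|$. We have $\sum_uS_{vu}\sqrt{d_u}=\sqrt{d_v}$. Hence $S$ does not increase $\mathsf m$, and it preserves bounds of the form $\|f_v\|\le c\sqrt{d_v}$. Likewise $S'$ preserves $\|f'_v\|\le c\sqrt{d'_v}$. For such an $f'$, since $d'_v\le d_v$,
$$\mathsf m(S'f'-Sf)\le\mathsf m(f'-f)+c\sum_{u,v}\sqrt{d_ud_v}\,|S'_{vu}-S_{vu}| .$$
Deleted edges contribute at most $2b$ to the last sum. A surviving ordered pair, including a self-loop, contributes
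$$\sqrt{\frac{d_ud_v}{d'_ud'_v}}-1\le\frac12\Big(\frac{d_u}{d'_u}-1\Big)+\frac12\Big(\frac{d_v}{d'_v}-1\Big).$$
These bounds add up to $\sum_v(d_v-d'_v)\le2b$.

Initially $\mathsf m(X'-X)\le2b$. The map $q\mapsto a\sigma(w^\top q)$ vanishes at $0$ and is $C$-Lipschitz into $\|\cdot\|$. Following the $k$ propagation steps and the activation proves the first two bounds.

They give $\operatorname{avg}d_vr_v\le C\varepsilon\sqrt\Delta$. By Cauchy–Schwarz they also give
$$\operatorname{avg}d_vr_v\le(\operatorname{avg}d_v^{1/2}r_v)^{1/2}(\operatorname{avg}d_v^{3/2}r_v)^{1/2}\le C\sqrt\varepsilon .$$
For $z_v$, omit the activation. ∎

### A.2 Equilibria

We use the following change of measure. If $\|dQ/dP\|_{L^2(P)}\le e^A$ and $q=\max(p,A)$, then Cauchy–Schwarz gives
$$\|f\|_{L^p(Q)}\le\|f\|_{L^q(Q)}\le e\,\|f\|_{L^{2q}(P)}.\tag{4}$$

Write $\rho_U\propto e^{U/\tau}\gamma$, and call this measure *tilted* if $\|U\|\le C$. The sub-Gaussian moment generating bound and Jensen's inequality give $\log\|d\rho_U/d\gamma\|_{L^2(\gamma)}\le C$. By (4), $\|f\|_{L^p(\rho)}\le C\sqrt p\,\|f\|$ for every tilted $\rho$.

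For tilted $\rho$ we also have $\|J_\rho f\|\le C|f|_\rho$. Writing $f=(I+J_\rho)^{-1}g$ as $f=g-J_\rho f$, Proposition 3.1 gives
$$\|(I+J_\rho)^{-1}g\|\le C\|g\|.\tag{5}$$

A random variable is $O_*(x)$ if, for every fixed $p$, its $L^p$ norm is at most $C_px$. Here $C_p$ is polynomial in the same parameters as $C$. Such bounds can be multiplied and averaged, by the Hölder and Minkowski inequalities. A possibly random measure $\nu$ is *$\eta$-close* to $\rho$ if
$$(\nu-\rho)(fg)=O_*(\eta\|f\|\|g\|)\quad\text{for all deterministic scalar }f,g .$$
Taking $g=1$ controls means. Vector-valued functions are handled coordinatewise.

**Lemma A.2.** *There is a tilted $\rho=\rho_U$ with $U=\Gamma(\rho)$, called the equilibrium. Suppose $\tilde\rho=\rho_{\tilde U}$ is tilted and $\tilde U=\Gamma(\tilde\rho)+W$. Then $\tilde\rho$ is $\|W\|_{L^p(\gamma)}$-close to $\rho$, for an exponent $2\le p\le C$.*

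*Proof.* For vectors $(c_v)$, put $U_c=-\operatorname{avg}c_v^\top\varphi_v$. The map $(c_v)\mapsto(\nabla\ell_v(\rho_{U_c}\varphi_v))$ is continuous and sends a product of balls to itself. Brouwer's theorem gives $U$.

Let $Y=\tilde U-U$ and $Q(f,g)=\int_0^1\langle f,g\rangle_{\rho_{U+tY}}\,dt$. This form is positive semidefinite, and $(\tilde\rho-\rho)f=Q(f,Y)$. Monotonicity of $\nabla\ell_v$ gives $(\tilde\rho-\rho)(\Gamma(\tilde\rho)-\Gamma(\rho))\le0$. Hence $Q(Y,Y)\le Q(W,Y)$, and so $Q(Y,Y)\le Q(W,W)$.

By (4), $Q(W,W)\le C\|W\|^2_{L^p(\gamma)}$, where $p$ depends only on the bounds for $\|U\|/\tau$ and $\|\tilde U\|/\tau$. Also $Q(fg,fg)\le C\|f\|^2\|g\|^2$. Cauchy–Schwarz for $Q(fg,Y)$ finishes the proof. Taking $W=0$ shows that the equilibrium is unique. ∎

### A.3 Finite Width

**Lemma A.3.** *Let $\rho$ be the equilibrium. Under $\Pi$, the measure $\hat\rho$ is $M^{-1/2}$-close to $\rho$. For scalar $f,g$,*
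$$\frac M\tau\operatorname{Cov}_\Pi(\hat\rho f,\hat\rho g)=\langle(I+J_\rho)^{-1}f,g\rangle_\rho+O\big(M^{-1/2}\|f\|\|g\|\big).$$

*Proof. Step I: comparison with independent neurons.* Write $h_v=\rho\varphi_v$ and $\bar f=f-\rho f$. Put
$$B_v(x)=\ell_v(h_v+x)-\ell_v(h_v)-\nabla\ell_v(h_v)^\top x,$$
so that $0\le B_v(x)\le C|x|^2$. With $B=\operatorname{avg}B_v(\hat\rho\bar\varphi_v)$, we have $L(\hat\rho)=L(\rho)-(\hat\rho-\rho)U+B$. Therefore
$$\Pi=\mathcal Z^{-1}e^{-MB/\tau}\rho^{\otimes M},\qquad-\log\mathcal Z\le\frac M\tau\,\mathbb E_{\rho^{\otimes M}}B\le C\operatorname{avg}d_v\le C,$$
where the first inequality is Jensen's. So the density of $\Pi$ with respect to $\rho^{\otimes M}$ is at most $e^C$.

Under $\rho^{\otimes M}$ and for $q\ge2$, the Marcinkiewicz–Zygmund inequality bounds the $L^q$ norm of $(\hat\rho-\rho)(fg)$ by $Cq^{3/2}M^{-1/2}\|f\|\|g\|$. Now (4) proves closeness. It also gives $\bar f(\omega_1)=O_*(\|f\|)$ under $\Pi$.

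*Step II: resampling one neuron.* Assume $\|f\|,\|g\|\le1$. Write $m_f=\hat\rho\bar f$ and $m_f^-=m_f-\bar f(\omega_1)/M$, and write $m_v^-$ when $f=\varphi_v$. Then $m_v^-=O_*(\sqrt{d_v/M})$.

Given $\omega_2,\dots,\omega_M$, the law of $\omega_1$ is $\rho_{U+T}$, where
$$T(\omega)=-M\operatorname{avg}\big[B_v(m_v^-+\bar\varphi_v(\omega)/M)-B_v(m_v^-)\big].$$
Since $\nabla B_v$ is bounded, $|T|\le C\operatorname{avg}|\bar\varphi_v|$. Thus $\rho_{U+tT}$ is tilted for all $t\in[0,1]$, whatever the other neurons are. Taylor's theorem gives
$$T=-\operatorname{avg}\bar\varphi_v^\top\nabla^2\ell_v(h_v)m_v^-+T_2,\qquad|T_2|\le C\operatorname{avg}\big(|m_v^-|^2|\bar\varphi_v|+|\bar\varphi_v|^2/M\big).$$
Uniformly in $t$, the $L^4(\rho_{U+tT})$ norms of $T$ and $T_2$ are therefore $O_*(M^{-1/2})$ and $O_*(M^{-1})$.

The first derivative of $t\mapsto\rho_{U+tT}\bar f$ at zero is $\langle f,T\rangle_\rho$. Its second derivative is $\tau^{-2}$ times the third cumulant of $(f,T,T)$. Hence
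$$\mathbb E[\bar f(\omega_1)\mid\omega_2,\dots,\omega_M]=\langle f,T\rangle_\rho+O_*(M^{-1})=-m^-_{J_\rho f}+O_*(M^{-1}).$$

*Step III: the covariance.* By exchangeability and the first two steps, $\mathbb E\,m_{f+J_\rho f}=O(M^{-1})$, and
$$\mathbb E[m_fm_g]=\mathbb E[\bar f(\omega_1)m_g^-]+\tfrac1M\mathbb E\,\hat\rho(\bar f\bar g)=-\mathbb E[m_{J_\rho f}\,m_g]+\tfrac\tau M\langle f,g\rangle_\rho+O(M^{-3/2}).$$
So $\frac M\tau\operatorname{Cov}_\Pi(m_{f+J_\rho f},m_g)=\langle f,g\rangle_\rho+O(M^{-1/2})$. Replace $f$ by $(I+J_\rho)^{-1}f$ and use (5). ∎

Lemmas A.2 and A.3 use the graph only through the bound $\|\varphi_v\|\le C\sqrt{d_v}$. They therefore also apply to $L_t=(1-t)L+tL'$, which is a weighted average over two copies of the training set.

### A.4 Continuity of the Formula

**Lemma A.4.** *Let $\rho$ be tilted, and let $\nu$ be $\eta$-close to $\rho$ with $\eta\le C$. Then $\|\delta(\rho)\|\le C\varepsilon$. Each of the two terms of $\mathcal I_\nu(F)$ differs from the corresponding term of $\mathcal I_\rho(F)$ by $O_*(\eta\beta)$.*

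*Proof.* For deterministic $f,g$, closeness gives $|f|_\nu=O_*(\|f\|)$ and $\langle f,g\rangle_\nu-\langle f,g\rangle_\rho=O_*(\eta\|f\|\|g\|)$.

For $\Psi=\ell_v$ or $\Psi=\nabla\ell_v$, we have
$$\begin{aligned}&\big|\Psi(\nu\varphi'_v)-\Psi(\nu\varphi_v)-\Psi(\rho\varphi'_v)+\Psi(\rho\varphi_v)\big|\\&\quad\le C|(\nu-\rho)(\varphi'_v-\varphi_v)|+C|\rho(\varphi'_v-\varphi_v)|\,|(\nu-\rho)\varphi_v|=O_*(\eta\sqrt{d_v}\,r_v).\end{aligned}\tag{6}$$
Averaging (6) over the validation nodes and using Lemma A.1 handles the first term.

For the second term, write
$$\delta(\nu)=-\operatorname{avg}\Big[\nabla\ell_v(\nu\varphi'_v)^\top(\varphi'_v-\varphi_v)+\big(\nabla\ell_v(\nu\varphi'_v)-\nabla\ell_v(\nu\varphi_v)\big)^\top\varphi_v\Big].$$
Lemma A.1 gives $\|\delta(\rho)\|\le C\varepsilon$ and $|\delta(\nu)|_\nu=O_*(\varepsilon)$. Together with (6), it gives
$$|\delta(\nu)-\delta(\rho)|_\nu=O_*(\eta\operatorname{avg}d_vr_v)=O_*(\eta\beta).$$

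Let $f_\nu=(I+J_\nu)^{-1}\Gamma_{\rm val}(\nu)$. By (5), $\|f_\rho\|\le C$. Moreover
$$(I+J_\nu)(f_\nu-f_\rho)=\Gamma_{\rm val}(\nu)-\Gamma_{\rm val}(\rho)-(J_\nu-J_\rho)f_\rho .$$
The right side consists of averages of the functions $\varphi_v$ with coefficients $O_*(\eta d_v)$. Since $d_v^{3/2}$ has bounded average, its $\nu$-seminorm is $O_*(\eta)$. Proposition 3.1 then gives $|f_\nu-f_\rho|_\nu=O_*(\eta)$.

Up to sign, the difference of the second terms is
$$\langle f_\nu-f_\rho,\delta(\nu)\rangle_\nu+\langle f_\rho,\delta(\nu)-\delta(\rho)\rangle_\nu+\big(\langle f_\rho,\delta(\rho)\rangle_\nu-\langle f_\rho,\delta(\rho)\rangle_\rho\big).$$
These three summands are $O_*(\eta\varepsilon)$, $O_*(\eta\beta)$ and $O_*(\eta\varepsilon)$. ∎

### A.5 Proof of Theorem 4.1

Let $\Pi_t$ and $\rho_t$ be the training distribution and the equilibrium of $L_t$, and put $\rho=\rho_0$. The potential of $\rho_t$ is $\Gamma(\rho_t)+t\delta(\rho_t)$. By Lemmas A.2 and A.4, $\rho_t$ is $\varepsilon$-close to $\rho$.

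The losses are nonnegative and grow at most linearly in the weights, so we may differentiate under the integral:
$$\mathcal I^*(F)=\mathbb E_{\Pi_1}(R'-R)(\hat\rho)-\int_0^1\frac M\tau\operatorname{Cov}_{\Pi_t}\big(R(\hat\rho),(L'-L)(\hat\rho)\big)\,dt .\tag{7}$$
Under $\Pi_1$, the measure $\hat\rho$ is $(\varepsilon+M^{-1/2})$-close to $\rho$. By Lemma A.4, the first term of (7) is $(R'-R)(\rho)+O(\beta(\varepsilon+M^{-1/2}))$.

Under $\Pi_t$, Taylor's theorem gives
$$\begin{aligned}R(\hat\rho)&=R(\rho_t)-(\hat\rho-\rho_t)\Gamma_{\rm val}(\rho_t)+O_*(1/M),\\(L'-L)(\hat\rho)&=(L'-L)(\rho_t)-(\hat\rho-\rho_t)\delta(\rho_t)+O_*(\beta/M).\end{aligned}$$
To check the second remainder, put $h=\rho_t\varphi_v$ and $x=(\hat\rho-\rho_t)\varphi_v$, and define $h',x'$ from $\varphi'_v$. The remainder of $\ell_v$ is $\int_0^1(1-u)\nabla^2\ell_v(h+ux)[x,x]\,du$. It differs from its primed version by at most
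$$C|x'-x|(|x|+|x'|)+C(|h'-h|+|x'-x|)|x|^2=O_*(d_vr_v/M).$$
By Lemma A.1, the average of these bounds is $O_*(\beta/M)$.

The two linear terms are $O_*(M^{-1/2})$ and $O_*(\varepsilon M^{-1/2})$. By Lemma A.3, the integrand in (7) therefore equals
$$\big\langle(I+J^t)^{-1}\Gamma_{\rm val}(\rho_t),\delta(\rho_t)\big\rangle_{\rho_t}+O(\beta M^{-1/2}),\qquad J^t=(1-t)J_{\rho_t}+tJ'_{\rho_t}.$$
Changing the three factors in the definition of $J$ one at a time gives $\|(J^t-J_{\rho_t})f\|\le C(\operatorname{avg}d_vr_v)\|f\|\le C\beta\|f\|$. By (5), replacing $J^t$ with $J_{\rho_t}$ costs $O(\beta\varepsilon)$. By Lemma A.4, replacing $\rho_t$ with $\rho$ costs $O(\beta\varepsilon)$. We obtain
$$|\mathcal I^*(F)-\mathcal I_\rho(F)|\le C\beta(\varepsilon+M^{-1/2}).\tag{8}$$
Finally, Proposition 3.1 and Lemmas A.3 and A.4 give $\hat{\mathcal I}(F)-\mathcal I_\rho(F)=O_*(\beta M^{-1/2})$ under $\Pi$. ∎

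### A.6 Proof of Theorem 4.2

For a $D\times K$ matrix $c$, let $[c]$ be the function $\omega\mapsto w^\top ca$. Then $\|[c]\|\le C|c|$. Put $g=-\nabla L_{\rm lin}(\hat\theta)$ and $\rho^\circ=\rho_{[g]}$. Since $|g|\le C$, the measure $\rho^\circ$ is tilted.

Optimality of $\hat\theta$ and Legendre duality give
$$\hat\theta=\nabla\Lambda(g)=\rho^\circ(wa^\top),\qquad\nabla^2\Omega(\hat\theta)=\Sigma^{-1},\qquad\Sigma=\nabla^2\Lambda(g).$$
Also $\langle[c],[\tilde c]\rangle_{\rho^\circ}=\langle c,\Sigma\tilde c\rangle$. Hence $H^{-1}\preceq\Sigma\preceq CI$, which gives $|s|\le C$ and $\|W_i\|\le C$.

*Step I: the equilibrium.* The map $\omega\mapsto-\omega$ preserves $\rho^\circ$, every $[c]$ and every $o_v$. It negates every $\chi_v$. Thus under $\rho^\circ$, the function $\chi_v$ has mean zero and is uncorrelated with every $[c]$. The same holds for $\chi'_v$, whatever $F$ is. In particular,
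$$\rho^\circ\varphi_v=\hat\theta^\top z_v,\qquad\rho^\circ\varphi'_v=\hat\theta^\top z'_v,\qquad[g]=\Gamma(\rho^\circ)+W_1 .$$
By Lemma A.2, $\rho^\circ$ is $\|W_1\|_{L^p(\gamma)}$-close to $\rho$. We use this $p$ from now on. With Lemma A.3, this proves the second assertion of the theorem. With Lemma A.4, it gives $|\mathcal I_\rho-\mathcal I_{\rho^\circ}|\le C\alpha_p\beta$.

*Step II: the response.* Let $f=-[\Sigma^{-1}s]$, so that $\langle\varphi_v,f\rangle_{\rho^\circ}=-s^\top z_v$. Then
$$(I+J_{\rho^\circ})f=-[\Sigma^{-1}s]-[\nabla^2L_{\rm lin}\,s]-W_2=-[\nabla R_{\rm lin}]-W_2=\Gamma_{\rm val}(\rho^\circ)+W_3-W_2 .$$
By Proposition 3.1 and (4), the function $(I+J_{\rho^\circ})^{-1}\Gamma_{\rm val}(\rho^\circ)$ is within $C\alpha_p$ of $f$ in the seminorm $|\cdot|_{\rho^\circ}$. Replacing it by $f$ in (2) costs $O(\alpha_p\varepsilon)$.

Now $\delta(\rho^\circ)$ equals $-[\nabla L'_{\rm lin}-\nabla L_{\rm lin}]$ plus a linear combination of the components of the $\chi_v$ and $\chi'_v$. That combination is uncorrelated with $f$. Hence
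$$\langle f,\delta(\rho^\circ)\rangle_{\rho^\circ}=\langle s,\nabla L'_{\rm lin}-\nabla L_{\rm lin}\rangle .$$
The first terms of (2) and (3) agree exactly at $\rho^\circ$. So $|\mathcal I_{\rho^\circ}-\mathcal I_{\rm SGC}|\le C\alpha_p\varepsilon$. Combining this with Step I and (8) proves the theorem. ∎

### A.7 Proof of Proposition 4.4

Give half of the training nodes $(x,y)=(1,1)$ and the other half $(x,y)=(-1,-1)$. Join each to its own unlabeled node of feature $0$. The validation set consists of $N$ isolated nodes with $(x,y)=(1,1)$. Let $e$ be the edge at one negative training node.

Put $o=aw$, $\chi=a|w|$ and $\varsigma(t)=1/(1+e^t)$. Training nodes have $y_v\varphi_v=\frac12(o+y_v\chi)$, and validation nodes have $\varphi_v=o+\chi$. The two classes cancel in $W_1$, so $\rho=\rho^\circ$. With Lemma A.3, this proves item 1.

The surrogate satisfies $\lambda\hat\theta=\varsigma(\hat\theta/2)/2$, so $0<\hat\theta\le\frac14$. Under $\rho$, the variable $o$ has law $\mathcal N(\hat\theta,\tau/\lambda)$. Therefore
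$$A:=\langle o,o\rangle_\rho=\frac1\lambda,\qquad B:=\langle\chi,\chi\rangle_\rho=\frac1\lambda+\frac{\hat\theta^2}\tau>A,\qquad\langle o,\chi\rangle_\rho=0 .$$
Let $h=\frac14\varsigma(\hat\theta/2)\varsigma(-\hat\theta/2)$ and $c=\varsigma(\hat\theta)-\frac12\varsigma(\hat\theta/2)$. Then $c>\varsigma(\frac14)-\frac14>0$. After the removal, the affected node has $y_v\varphi'_v=o-\chi$. Thus
$$J_\rho f=h\big(o\langle o,f\rangle_\rho+\chi\langle\chi,f\rangle_\rho\big),\qquad\Gamma_{\rm val}=\varsigma(\hat\theta)(o+\chi),\qquad\delta=\frac cN(o-\chi).$$
Substituting in (2) and (3) gives
$$N\mathcal I_\rho(e)=c\,\varsigma(\hat\theta)\Big(\frac B{1+hB}-\frac A{1+hA}\Big)>0,\qquad N\mathcal I_{\rm SGC}(e)=-c\,\varsigma(\hat\theta)\frac A{1+hA}<0 .$$
Item 2 follows from (8).

Almost surely no $w_j$ is zero. Near such weights, $R$ depends only on neurons with $w_j>0$, and $L'-L$ depends only on neurons with $w_j<0$. Each training output depends on just one of these two groups. The Hessian and the Gauss–Newton matrix are therefore block diagonal, and the two gradients lie in different blocks. This proves item 3. ∎

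### A.8 Proofs for Section 5

Call $Z=\frac1N\sum_v\zeta_v$ a *local statistic* if two conditions hold. First, $\zeta_v$ is determined by the induced ball of a fixed radius $j$ around $v$, with its labels, features and roles (training, validation or neither). Second, the norm of $\zeta_v$ is at most a fixed polynomial in the size of that ball. The values may lie in a Hilbert space or in $L^p(\gamma)$ with $p\ge2$.

**Lemma A.5.** *Every local statistic satisfies $Z-\mathbb EZ=O_P(n^{-1/2})$ in norm.*

*Proof.* Generate the edges from independent uniform variables indexed by pairs. Let block $i$ contain $y_i$, $\xi_i$ and the variables of the pairs $\{u,i\}$ with $u<i$. Resampling this block changes only node $i$ and its edges.

The union of the old and new graphs is dominated by an Erdős–Rényi graph of bounded mean degree, in which balls of fixed radius have bounded moments. The change in $Z$ is at most $1/N$ times a polynomial in the size of the radius-$2j$ ball around $i$ in that union. The Doob martingale differences $Y_i$ of $Z$ therefore have mean square norm $O(n^{-2})$.

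Martingales in $L^p$ satisfy $\mathbb E\|\sum_iY_i\|_{L^p}^2\le(p-1)\sum_i\mathbb E\|Y_i\|_{L^p}^2$ (Pinelis, 1994). Hilbert spaces satisfy the same bound with $p=2$. This proves the lemma. ∎

With probability tending to one, $\bar d$ can be taken to be a fixed constant, by Lemma A.5, and all degrees are at most $\log n$. We work on this event.

**Proof of Theorem 5.1(a).** Since $K=1$, we have $\Lambda(g)=\psi(|g|^2)$ for a smooth convex function $\psi$ with positive derivative at zero. Hence $\nabla\Omega$ is Lipschitz. On bounded sets, $\nabla^2\Omega$ is Lipschitz and bounded below. These bounds are uniform in $D$.

Let $\theta^*$ minimize $\mathbb EL_{\rm lin}+\Omega$. Both $\theta^*$ and $\hat\theta$ are bounded, being images of bounded vectors under $\nabla\Lambda$. At $\theta^*$, the quantities $\nabla L_{\rm lin}$, $\nabla^2L_{\rm lin}$ and $\nabla R_{\rm lin}$ are local statistics. They are also $C$-Lipschitz in $\theta$. Strong convexity and Lemma A.5 give a bounded deterministic $s^*$ such that
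$$|\hat\theta-\theta^*|+|s-s^*|=O_P(n^{-1/2}).\tag{9}$$

Replacing $(\hat\theta,s)$ by $(\theta^*,s^*)$ therefore changes each $W_i$ by $O_P(n^{-1/2})$, and makes it a local statistic. Negating all labels and features preserves the law of the model and fixes $\chi_v$. It negates both $\nabla\ell_v$ and $\nabla^2\ell_v\,s^{*\top}z_v$. So these three statistics have mean zero, and Lemma A.5 gives $\alpha_p=O_P(n^{-1/2})$.

By Theorem 4.2, the error divided by $\varepsilon$ is at most $C\sqrt\varepsilon+C\sqrt{\log n}\,(M^{-1/2}+\alpha_p)$. This tends to zero uniformly over $b\le b_n$. ∎

For the remaining proofs, define for a graph $G_0$ with labels, features and roles
$$\Phi_{\theta,s}(G_0)=\sum_{v\ \rm validation}\ell_v(\theta^\top z_v)-\sum_{v\ \rm training}\nabla\ell_v(\theta^\top z_v)\,s^\top z_v,$$
where $z_v$ is computed on $G_0$. Omit the first sum if the validation graph is held fixed. Then $N\mathcal I_{\rm SGC}(F)=\Phi_{\hat\theta,s}(G-F)-\Phi_{\hat\theta,s}(G)$.

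Call $\Phi_{\theta,s}(G_0-e)-\Phi_{\theta,s}(G_0)$ the *gain* of $e$ in $G_0$. It depends only on the radius-5 ball around $e$, and it is unchanged when all labels and features are negated. For bounded parameters, Lemma A.1 bounds it by $C$ on every graph. The same lemma shows that on subgraphs of $G$ it is $C\sqrt{\log n}$-Lipschitz in $(\theta,s)$. By (9), uniformly over subgraphs of $G$ and their edges,
$$\text{gain at }(\hat\theta,s)=\text{gain at }(\theta^*,s^*)+O_P\big(\sqrt{\log n/n}\big).\tag{10}$$

**Proof of Theorem 5.1(b).** Let $F_t$ be the removed set. Let $F_t^*$ consist of the edges whose gain in $G$ at $(\theta^*,s^*)$ exceeds $t$. The density of $t$ is bounded and $|E|=O_P(n)$. By (10), the two sets differ in $O_P(\sqrt{n\log n})$ edges.

Given $t$, the graph $G-F_t^*$ is obtained by a local rule that is invariant under negating labels and features. The argument for part (a) applies to it, uniformly in $t$. It gives $\|W_1\|_{L^p(\gamma)}=O_P(n^{-1/2})$ on that graph.

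By Lemma A.1 and strong convexity, deleting $b$ edges changes $\hat\theta$, and then $W_1$, by $O(b/N)$. Comparing both graphs with $G-(F_t\cup F_t^*)$ gives $\|W_1\|_{L^p(\gamma)}=O_P(\sqrt{\log n/n})$ on $G-F_t$. Apply the second assertion of Theorem 4.2 to this graph. ∎

**Proof of Theorem 5.2.** It suffices to prove convergence along a further subsequence of every subsequence. Since $D$ is fixed, we may assume that $(\theta^*,s^*)\to(\theta_\infty,s_\infty)$.

Let $\kappa_n$ be the supremum of the gain at $(\theta^*,s^*)$ over all edges of all finite trees, with arbitrary labels and roles and with $y_vx_v$ in the support of $\mu$. Define $\kappa$ in the same way at $(\theta_\infty,s_\infty)$. Both are bounded by $C$.

*Step I: $\kappa_n\to\kappa$.* We show that gains are uniformly continuous in bounded $(\theta,s)$, over all graphs. Fix an edge $e$, and let $z'_v$ denote the features after its deletion. For $k=2$,
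$$z_v=\sum_{u\sim v}\sum_{u_1\sim u}\frac{x_{u_1}}{\sqrt{d_v}\,d_u\sqrt{d_{u_1}}},$$
where $\sim$ includes self-loops. On a tree we claim that
$$\sum_v|z'_v-z_v|\,(1+|z_v|+|z'_v|)^2\le C+C\sum_v d_v|z'_v-z_v| ,$$
which is immediate from Lemma A.1 but is not uniform in the degrees. To avoid needing such uniformity, we work directly with the limit of the population parameters and quantify its rate.

The radius-3 ball around a given node can be coupled with the corresponding marked Poisson branching process, with failure probability $O(1/n)$. Both ball sizes have bounded moments. By Cauchy–Schwarz, the expectations of $\nabla L_{\rm lin}$, $\nabla^2L_{\rm lin}$ and $\nabla R_{\rm lin}$ are within $O(n^{-1/2})$ of limits that do not depend on $n$, uniformly over bounded $\theta$. Strong convexity then gives $|\theta^*-\theta_\infty|+|s^*-s_\infty|=O(n^{-1/2})$. Hence (10) holds with $(\theta_\infty,s_\infty)$ in place of $(\theta^*,s^*)$. Only this conclusion and the constant $\kappa$ are used below, and all gains are now taken at $(\theta_\infty,s_\infty)$.

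*Step II: $\kappa>0$.* By exchangeability,
$$\nabla\,\mathbb EL_{\rm lin}(0)=-\tfrac12\,\mathbb E\xi\cdot\mathbb E|Sy|^2/n .$$
The last factor is at least the probability that a node is isolated, which is bounded below. Since $\nabla\Omega(0)=0$ and the gradients are Lipschitz, $\theta_\infty\ne0$.

The support of $\mu$ therefore contains points $\xi,\tilde\xi$ with $\theta_\infty^\top\xi<\theta_\infty^\top\tilde\xi$. Join a positive validation node of feature $\xi$ to a positive node of feature $\tilde\xi$ that has no role. Deleting this edge has positive gain.

*Step III: upper bound.* Delete the edges of any $F$ one at a time. If the radius-5 ball of an edge in $G$ is a tree, then its gain in every subgraph is at most $\kappa$. The expected number of other edges is $O(1)$, and each of them gains at most $C$. By Step I,
$$\max_{|F|\le b}N\mathcal I_{\rm SGC}(F)\le(\kappa+o_P(1))\,b .$$

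*Step IV: lower bound.* Fix $\eta>0$ and a marked tree having an edge of gain greater than $\kappa-\eta$. By continuity, this remains true when its features vary in neighborhoods of positive measure. The expected number of components of $G$ of this form is at least a constant times $n$, and Lemma A.5 shows that the count concentrates.

Since $b=o(n)$, an untouched component of this form is available at every greedy step, with probability tending to one. Each step therefore increases $N\mathcal I_{\rm SGC}$ by at least $\kappa-\eta-o_P(1)$.

As $\eta$ is arbitrary, both the greedy value and the optimal value of $N\mathcal I_{\rm SGC}$ equal $(\kappa+o_P(1))b$. Theorem 5.1(a) transfers both statements to $N\mathcal I^*$. Since $\kappa>0$, their ratio tends to one. ∎
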